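# Unit-Demand Pricing with Knapsacks: the optimal dimension-free exponent is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds $B$ units in total of $N$ products and posts a price vector to each of $T$ customers. Each customer buys at most one unit. Her values come from an unknown distribution on $[0,1]^N$, which may be correlated and may have atoms, and the seller sees only the purchase. For one product, the optimal regret is $\tilde\Theta(B^{2/3})$. For several products, the problem has been open without regularity assumptions on demand. We give an algorithm, UDwK-UCB, with regret $O(B^{3/4}\log^{N+2}T)$ for every fixed $N$, every distribution and every split of the inventory. We also prove that for odd $N\ge 3$, every policy has worst-case regret $\tilde\Omega(B^{3/4-1/(4N)})$. Hence $3/4$ is the best exponent that holds for all $N$, and the single-product rate is unattainable with five or more products.

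## 1. Introduction

Pricing a limited stock under unknown demand is the motivating example of bandits with knapsacks. With one product, the seller can restrict attention to a grid of prices and treat each price as an arm. With several substitutable products, this approach meets two obstacles. First, an arbitrarily small price change can move a constant fraction of the demand from one product to another, so rounding can ruin the inventory plan. Second, a grid of mesh $\eta$ has $\eta^{-N}$ points, so the resulting regret exponent tends to one as $N$ grows.

Badanidiyuru et al. (2018, Section 1.4) list multi-product pricing among their open questions because of the first obstacle. Slivkins (2019, Section 10.4.3) records a rate of order $T^{(N+1)/(N+2)}$ under Lipschitz demand, and notes that it is unclear how to proceed without that assumption.

We study this problem for unit-demand customers. Product $i\in[N]$ starts with $B_i$ units, and $B=\sum_iB_i$. A customer with values $v$ who faces prices $p$ takes an option maximizing $v_i-p_i$, where option $0$ is no purchase and $v_0=p_0=0$. Values are i.i.d. across customers and otherwise arbitrary. We ask for the smallest $\alpha$ such that regret $\tilde O(B^\alpha)$ is achievable for every fixed number of products.

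### 1.1. Our contributions

We show that the answer is $\alpha=3/4$. Let $N'$ be the largest odd integer not exceeding $N$. For $N\ge3$, the minimax regret satisfies

$$B^{\frac34-\frac1{4N'}}\ \lesssim\ \text{Regret}_T\ \lesssim\ B^{\frac34},$$

where $\lesssim$ hides constants depending on $N$ and polylogarithmic factors. The upper bound holds for all inventories and does not involve the smallest one. The lower bound holds for equal inventories and every horizon, including the case of unlimited supply.

| Setting | This paper | Prior best bound |
|---|---|---|
| Upper bound, any fixed $N$ | $\tilde O(B^{3/4})$, any distribution | $\tilde O(T^{(N+1)/(N+2)})$, Lipschitz demand (Slivkins 2019) |
| Lower bound, $N\ge5$ | $\tilde\Omega(B^{3/4-1/(4N')})$ | $\Omega(B^{2/3})$ (Babaioff et al. 2015) |

*Table 1: Summary of contributions.*

These bounds determine the dimension-free exponent exactly. We do not determine the exponent for each fixed $N\ge2$. For $N\ge3$, the remaining gap is at most $1/(4N')$.

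The algorithm builds on the approach of Aznag et al. (2021) to the MNL-bandit with knapsacks. They compress an exponentially large choice function into a few quantities and construct an upper confidence choice function from them. They use this function in both the objective and the constraints of a fluid program, and shrink each capacity by its own factor. Overestimating demand then protects the inventory, and a scarce product costs only its own share of the revenue.

We carry out this plan without a parametric model. The logit weights are replaced by the masses of $\tilde O(1/\eta)$ adaptively chosen cells of the value space. To make the regret scale with $B$, we learn these masses separately at each order of magnitude of the sales rate, using only prices that sell at most at that order.

The lower bound hides one good price vector among nearly $\delta^{-2}$ candidates, where $\delta$ is its advantage. The difficulty is that a customer who turns down one product usually buys another, and this purchase tells the seller where to look. We construct groups of customers whose purchases cancel this information at all near-optimal prices.

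### 1.2. Related work

**Dynamic pricing with limited supply.** Kleinberg and Leighton (2003) obtained the exponent $2/3$ for one product with unlimited supply. Babaioff et al. (2015) and Badanidiyuru et al. (2018) extended it to limited supply. The latter also treat several products when each customer is offered one bundle at one price. For price vectors, Besbes and Zeevi (2012) obtain the exponent $(N+2)/(N+3)$ under regularity assumptions. Faster rates are known under additional smoothness and concavity (Miao and Wang 2021). Our lower bound uses the equal-revenue construction of Kleinberg and Leighton, and passes to small inventories by thinning arrivals, as Babaioff et al. do.

**Choice models with knapsacks.** Confidence-bound programs with reduced capacities go back to Agrawal and Devanur (2014). We take the upper confidence choice function and the product-specific shrinkage from Aznag et al. (2021). Our first learning step uses epochs of random length, a device that they adopt from Agrawal et al. (2019).

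**Learning distribution functions from one bit.** Castiglioni et al. (2026a) learn a multivariate distribution function on a grid to accuracy $\epsilon$ with $\tilde O(\epsilon^{-3})$ threshold queries. They deduce regret $\tilde O(T^{3/4})$ for all-or-nothing trades without inventory. Our search over dyadic cells adapts their idea. What we add is the reduction from substitution between products, and accuracy relative to the sales rate. Better rates are known for two-dimensional problems, including bilateral trade (Castiglioni et al. 2026b,c; see also Brüstle et al. 2026).

**Unit-demand pricing and contracts.** Teng and Wang (2025) study the query complexity of unit-demand pricing with independent values. Our rounding step gives larger discounts to more profitable products, a standard idea in algorithmic pricing (Chawla et al. 2007; Balcan et al. 2008, who credit Nisan). Contract design also involves discontinuous best responses, but there the regret exponent tends to one with the dimension (Zhu et al. 2023; Ai et al. 2026).

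## 2. Dynamic pricing policy

### 2.1. Preliminaries

**The pricing model.** The seller knows $T\ge2$ and the integers $B_1,\dots,B_N$, with $B\ge1$. We may assume $B_i\le T$. Write $q_i=B_i/T$ and $\bar q=B/T$.

In each period the seller posts $p\in([0,1]\cup\{\infty\})^N$. An infinite price withdraws a product, and sold-out products must be withdrawn. The customer's values are drawn from an unknown distribution $F$ on $[0,1]^N$. Ties are broken by a fixed measurable rule, which is part of the instance. Let $\pi(i,p)$ be the probability that option $i$ is chosen, and let $R(p)=\sum_ip_i\pi(i,p)$. Withdrawn products contribute zero to all such sums.

Throughout, $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line.

**Benchmark.** Let $\mathrm{OPT}$ be the supremum of the expected revenue over non-anticipative policies that know the instance.

**Lemma 1.** *For every $\gamma\in\mathbb R_+^N$,*
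$$\frac{\mathrm{OPT}}T\le\sum_i\gamma_iq_i+\sup_p\sum_i(p_i-\gamma_i)\pi(i,p).$$

*Proof.* Split each payment for product $i$ into $\gamma_i$ and $p_i-\gamma_i$. The first parts total at most $\sum_i\gamma_iB_i$. In each period, the conditional mean of the second part is at most the supremum. ∎

**Objective.** $\text{Regret}_T$ is $\mathrm{OPT}$ minus the expected revenue of the seller.

### 2.2. Our algorithm: UDwK-UCB

The algorithm first learns an upper confidence choice function and then follows its fluid policy.

**Parameters.** Let $K$ be the smallest power of two with $K\ge\max\{2,B^{1/4}\}$. For large enough constants $C_0,C_1$ depending only on $N$, set
$$\eta=1/K,\qquad H=2+\log_2K,\qquad L=\lceil C_0\log T\rceil,\qquad E=C_1L^{N+2}K^3 .$$
The number $E$ will bound the sales made while learning. The shrinkage factor of product $i$ is
$$\omega_i=\frac E{B_i}+2\sqrt{\frac L{B_i}} .$$
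Products with $\omega_i\ge1$ or $B_i=0$ are never offered. The other products are *kept*, and vectors in the algorithm are indexed by kept products. A *scale* is a number $\sigma\in\{1,\frac12,\dots,\sigma_{\min}\}$, where $\sigma_{\min}$ is the largest power of two not exceeding $\min\{1,\bar q\}$. Thus $\bar q/(2N)\le\sigma_{\min}\le\bar q$.

**The price grid.** Draw $\theta_i$ independently and uniformly from $(0,\eta)$. A nonnegative integer vector $k$ represents the prices $p_i(k)=\theta_i+\eta k_i$. If $k_i\ge K$, this price exceeds one and product $i$ is withdrawn. We abbreviate $\pi(i,p(k))$ to $\pi(i,k)$.

By Fubini's theorem, for almost every $\theta$, ties have probability zero at all grid points. We condition on such a $\theta$ and write $S_j(k_j)=\mathbb P(v_j>\theta_j+\eta k_j)$.

**Price floors.** For each kept $j$ and each $k_j<K$, run one epoch. In it, offer $j$ alone at level $k_j$ until either $L$ units are sold or $L/\sigma_{\min}$ periods have passed. Let $\hat S_j(k_j)$ be $L$ divided by the length of the epoch. The *floor* $\ell_j(\sigma)$ is the smallest $k_j$ with $\hat S_j(k_j)\le2\sigma$, or $K$ if there is none.

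**Cells.** Fix a kept product $i$ and a scale $\sigma$, and write $\ell=\ell(\sigma)$. Associate with a customer the integers
$$w_i=\Big\lfloor\frac{v_i-\theta_i}\eta\Big\rfloor,\qquad w_j=\Big\lceil\frac{(v_j-\theta_j)-(v_i-\theta_i)}\eta\Big\rceil\quad(j\ne i).$$
A dyadic interval is a set of integers of the form $[2^ru,2^r(u+1))$. A *cell* is a pair $(I,Q)$, where $I=[a,a')\subseteq[\ell_i,K)$ is dyadic and $Q$ is a product, over $j\ne i$, of dyadic subintervals of $[0,2K)$. Its mass is
$$\mu(I,Q)=\mathbb P(w_i\in I,\ \xi^I\in Q),\qquad \xi^I_j=\max\{\ell_j,\ a+w_j\}.$$
A cell is a *root* if every side of $Q$ equals $[0,2K)$. The *children* of a cell are obtained by replacing one side of $Q$ by one of its halves.

**Lemma 2.**

*(i) The mass of a cell is a known signed sum of at most $2^N$ probabilities $\pi(i,k)$, all with $k\ge\ell$.*

*(ii) If $\ell\le k\le K\mathbf 1$, then $\pi(i,k)$ is the sum of the masses of a known set of at most $H^N$ cells. This set is empty if $k_i=K$.*

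The proof is in Appendix A. The condition $k\ge\ell$ in (i) is what keeps learning from draining the inventory.

**Confidence bounds for $\pi$.** A *measurement* at scale $\sigma$ posts one price vector for $LK^2/\sigma$ periods and records the purchase frequency of $i$. To *examine* a cell, we make one measurement for each term in Lemma 2(i) and form the signed sum $\hat\mu$.

Let $\tau=2^N\eta\sigma$. We examine all roots, and then, recursively, all children of every examined cell with $\hat\mu\ge2\tau$. No cell is examined twice. Set $\mu^{\sf UCB}=\hat\mu+\tau$ for examined cells and $\mu^{\sf UCB}=3\tau$ for all others. Let $\pi^{\sf UCB}_\sigma(i,k)$ be the sum of $\mu^{\sf UCB}$ over the cells in Lemma 2(ii).

**Optimistic prices.** An action is a pair $(\sigma,k)$ with $\ell(\sigma)\le k\le K\mathbf 1$. With sums ranging over actions, consider
$$\begin{aligned}
\text{LP}(\pi^{\sf UCB}):\quad\max_{y\ge0}\ &\sum y(\sigma,k)\sum_ip_i(k)\,\pi_\sigma^{\sf UCB}(i,k)\\
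\text{s.t. }&\sum y(\sigma,k)\,\pi^{\sf UCB}_\sigma(i,k)\le(1-\omega_i)q_i\quad\text{for all kept }i,\\
&\sum y(\sigma,k)\,\sigma\le3\bar q,\qquad\sum y(\sigma,k)\le1 .
\end{aligned}$$
The constraint on the average scale limits the total estimation error.

> **Algorithm 1: UDwK-UCB.**
> 1. Determine the kept products and draw $\theta$.
> 2. Run the epochs and compute the floors.
> 3. For each kept product and each scale, examine cells as above.
> 4. Solve LP$(\pi^{\sf UCB})$. In each remaining period, independently post $p(k)$ with probability $\sum_\sigma y(\sigma,k)$, and offer nothing with the remaining probability.
>
> Stop if a kept product sells out.

**Theorem 1.** *On every instance, Algorithm 1 satisfies $\text{Regret}_T\le CB^{3/4}\log^{N+2}T$.*

### 2.3. On the cost of many products

The exponent in Theorem 1 cannot be lowered uniformly in $N$.

**Theorem 2.** *Let $N\ge3$ and $s=\lfloor(N-1)/2\rfloor$. Suppose $B_1=\dots=B_N=B/N\le T$ and $B\ge C$. For every policy, there is an instance on which*
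$$\text{Regret}_T\ge c\,\frac{B^{(3s+1)/(4s+2)}}{\log^sB}.$$

The exponent equals $\frac34-\frac1{4N'}$. It is $7/10$ for five products and $5/7$ for seven.

**Corollary 1.** *Let $\alpha_N$ be the infimum of all $\alpha$ for which some policy has regret $O(B^\alpha\operatorname{polylog}T)$ on all $N$-product instances. Then $\sup_N\alpha_N=\lim_{N\to\infty}\alpha_N=3/4$, and $\alpha_N>2/3$ for all $N\ge5$.*

### 2.4. Time complexity of Algorithm 1

The algorithm solves one linear program with $O((K+1)^N\log T)$ variables and at most $N+2$ constraints besides nonnegativity. A basic optimal solution uses at most $N+2$ actions. For fixed $N$, the running time is therefore linear in $T$ plus a polynomial in $B$ and $\log T$.

## 3. Regret analysis

We prove Theorem 1 in three steps. We validate the confidence bounds, show that the inventory lasts, and compare the value of the program with $\mathrm{OPT}$. If no product is kept, then $B\le NE+2\sqrt{NLB}$, and the theorem follows from $\mathrm{OPT}\le B$. We may therefore assume that some product is kept, so that $E<B$.

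### 3.1. High probability confidence bounds

Let $\epsilon=3\cdot2^NH^N\eta$. We analyze Steps 2 and 3 as if inventory and time were unlimited. Part (iii) below shows that, on the good event, this agrees with the real execution.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold.*

*(i) If $0\le k\le K\mathbf 1$ and $\sum_{i\ne0}\pi(i,k)\le\sigma$ for a scale $\sigma$, then $(\sigma,k)$ is an action.*

*(ii) For every action and every kept $i$, we have $0\le\pi^{\sf UCB}_\sigma(i,k)-\pi(i,k)\le\epsilon\sigma$.*

*(iii) Steps 2 and 3 sell at most $E$ units and last at most $ET/B$ periods.*

*Proof.* Consider an epoch with sale probability $S$, and let $S'=\max\{S,\sigma_{\min}\}$. By Chernoff bounds, its length lies in $[L/(2S'),\,2L/S']$ except with probability $2e^{-L/8}$. Suppose this holds for all epochs, so that $S'/2\le\hat S\le2S'$. Then
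$$S_j(\ell_j(\sigma))\le4\sigma\qquad\text{for all }j,\sigma.\tag{1}$$
A customer with $v_j>p_j(k)$ buys something. Under the hypothesis of (i), we thus have $S_j(k_j)\le\sigma$. Hence $k_j=K$ or $\hat S_j(k_j)\le2\sigma$, and in both cases $k_j\ge\ell_j(\sigma)$. This proves (i).

By (1) and Lemma 2(i), each product sells with probability at most $4\sigma$ per period during a measurement. Call a measurement *good* if its error is at most $\eta\sigma$ and it sells at most $8NLK^2$ units. By the Bernstein and Chernoff inequalities, a measurement is good with conditional probability at least $1-3e^{-L/9}$.

Fix $(i,\sigma)$. While all measurements are good, $|\hat\mu-\mu|\le\tau$, so only cells of mass at least $\tau$ have their children examined. Cells with the same side lengths describe disjoint subevents of $\{w_i\ge\ell_i\}$, which has probability at most $4\sigma$. There are at most $H^N$ choices of side lengths. Hence at most $4\sigma H^N/\tau\le2H^NK$ cells have mass at least $\tau$.

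There are at most $2K$ roots, and each cell has at most $2N$ children. So at most $CH^NK$ cells are examined for each $(i,\sigma)$. It follows that, if the first $CH^NK\log T$ measurements are good, there are no others. A union bound over these measurements and the at most $NK$ epochs gives $\mathbb P(\mathcal G)\ge1-1/T$ for large $C_0$.

On $\mathcal G$, every cell of mass at least $3\tau$ is examined, because all its ancestors have mass at least $3\tau$. Therefore $0\le\mu^{\sf UCB}-\mu\le3\tau$ for every cell, and Lemma 2(ii) gives (ii).

Finally, $H\le CL$. The sales are at most $NKL+CH^NK\log T\cdot LK^2\le CL^{N+2}K^3$. Since $\sum_\sigma1/\sigma\le2/\sigma_{\min}\le4NT/B$, the duration is at most $CL^{N+1}K^3T/B$. This gives (iii) for large $C_1$. ∎

### 3.2. Bounding the inventory consumption

**Proposition 1.** *Given any outcome of Steps 2 and 3 in $\mathcal G$, the probability that a kept product sells out is at most $1/T$.*

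*Proof.* Run Step 4 without the stopping rule. Since $\pi\le\pi^{\sf UCB}$, its sales of product $i$ are binomial with mean at most
$$(1-\omega_i)B_i=B_i-E-2\sqrt{LB_i}.$$
Selling out requires at least $B_i-E$ such sales. Since $2\sqrt{LB_i}\le B_i$, Bernstein's inequality bounds this probability by $e^{-L}$. Sum over products. ∎

### 3.3. Decomposing the expected reward

The next lemma bounds the cost of rounding prices and shrinking capacities. It compares mixtures of price vectors, because rounding a single vector need not preserve its consumption. The proof is in Appendix A.

**Lemma 4.** *Let $0\le q'\le q$. There is a distribution over $k\in\{0,\dots,K\}^N$ that withdraws every product with $q'_i=0$ and satisfies*
$$\mathbb E\,\pi(i,k)\le q'_i\ \text{ for all }i,\qquad\mathbb E\,R(p(k))\ge\frac{\mathrm{OPT}}T-N\eta\bar q-\|q-q'\|_1 .$$

*Proof of Theorem 1.* Work on $\mathcal G$. Apply Lemma 4 with $q_i'=((1-\omega_i)q_i-3\epsilon\bar q)_+$ for kept products and $q'_i=0$ for the others.

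Attach to each $k$ the smallest scale $\sigma$ that is at least its total purchase probability. By Lemma 3(i), $(\sigma,k)$ is an action. Moreover,
$$\mathbb E\,\sigma\le\sigma_{\min}+2\sum_iq'_i\le3\bar q .$$
If $q'_i>0$, Lemma 3(ii) gives $\mathbb E\,\pi^{\sf UCB}_\sigma(i,k)\le q'_i+3\epsilon\bar q=(1-\omega_i)q_i$. If $q'_i=0$, this expectation is zero. We have thus obtained a feasible solution of LP$(\pi^{\sf UCB})$, and its objective value is at least its true revenue.

Let $r$ be the true revenue per period of the optimal solution $y$. By Lemma 3(ii) and the scale constraint, $r$ is at least the value of the program minus $3N\epsilon\bar q$. Also, for every product,
$$T(q_i-q'_i)\le E+2\sqrt{LB_i}+3\epsilon B.$$
Together with Lemma 4, these bounds give
$$Tr\ge\mathrm{OPT}-C\big(E+\epsilon B+\sqrt{LB}\big).$$

Since $r\le\bar q$, the periods spent learning cost at most $E$. Selling out costs at most $1$ in expectation, by Proposition 1. The failure of $\mathcal G$ costs at most $B/T\le N$. Finally, each of $E$, $\epsilon B$ and $\sqrt{LB}$ is at most $CB^{3/4}\log^{N+2}T$. ∎

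## 4. Lower bound analysis

We now prove Theorem 2. The notation of this section is independent of the algorithm.

We use $s$ pairs of *gate products* $(j,e)$, with $j\in[s]$ and $e\in\{-1,+1\}$, and one further product $\star$. Ties follow a fixed priority order in which these products precede no purchase. If $N$ is even, the remaining product has value zero and comes after no purchase, so it never sells.

For a large integer $n$, set
$$D=n^s,\quad h=\frac1{1000sn},\quad\rho=\frac h{10(s+1)},\quad\beta=\frac\rho{100},\quad\lambda(k)=\frac12+hk,\quad t_m=\frac12+\frac{\rho m}D .$$
Define
$$X=\{-n,\dots,n\}^s,\qquad Y=\prod_{j=1}^s\{-4jn,\dots,4jn\},\qquad\Omega=Y\times[D],\qquad\mathcal A=X\times[D].$$
Both $|\Omega|$ and $|\mathcal A|$ are of order $D^2$.

For $x\in X$ and $l\in\{0,\dots,D\}$, let $p(x,l)$ be the price vector with $p_{j,e}=\lambda(ex_j)$ and $p_\star=t_l$. A vector $p$ is *aligned with $x$* if $|p_{j,e}-\lambda(ex_j)|\le\rho$ for all $(j,e)$, and $|p_\star-\frac12|\le\rho$. Such an $x$ is unique. The *label* of an aligned $p$ is $(x,l)$, where $l$ is the smallest index with $t_l\ge p_\star$.

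We describe populations by finite measures and normalize them only in Section 4.4. Unspecified values are zero.

### 4.1. Test customers

For $(b,m)\in\Omega$ and $z\in\{-1,0,1\}^s$, the *test customer* $(b,m,z)$ has values
$$v_{j,e}=\lambda\Big(eb_j+\frac j{s+1}-\mathbf 1\{z_j=0\}\Big)\ \text{ if }z_j\in\{0,e\},\qquad v_\star=\begin{cases}t_m&\text{if }z=0,\\ t_{m-1}&\text{otherwise.}\end{cases}$$
All these values lie in $(0,1)$. Let $g_{p,i}(b,m)$ be the fraction of the $3^s$ vectors $z$ for which this customer chooses option $i$ at prices $p$.

**Lemma 5.** *Let $p$ be aligned with label $(x,l)$. Every test customer makes the same choice at $p$ as at $p(x,l)$. For a gate product $i$, the function $g_{p,i}$ depends only on $b$. Moreover,*
$$g_{p,\star}(b,m)=3^{-s}\big(\mathbf 1\{m>l\}+\mathbf 1\{(b,m)=(x,l)\}\big),\qquad g_{p,0}=3^{-s}-g_{p,\star}.$$

*Proof.* At $p(x,l)$, a product of pair $j$ with nonzero value has utility in $h(\mathbb Z+j/(s+1))$. Such a utility is at least $10\rho$ away from zero and from such utilities of other pairs. Passing to $p$ changes each gate utility by at most $\rho$, and the utility of $\star$ is at most $2\rho$. So a customer with a positive gate utility buys the same gate product at both vectors, whatever $m$ is.

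Both utilities of pair $j$ are negative exactly when $z_j=\operatorname{sign}(x_j-b_j)$. Hence exactly one $z$ buys no gate product, and this $z$ is zero exactly when $b=x$. That customer buys $\star$ if and only if $m\ge l$ when $b=x$, and if and only if $m>l$ otherwise. ∎

At other prices, the choices still have limited complexity. A *box* in $\Omega$ is a product of integer intervals. The following lemma is proved in Appendix B.

**Lemma 6.** *For every $p$ and $i$, the function $3^sg_{p,i}$ is a function of $b$ plus a sum of at most $C$ indicators of boxes.*

### 4.2. Hiding a group of customers

We will add mass at one index $a\in\mathcal A$. To conceal it, we subtract its projection on a hyperbolic cross, a standard space for approximating functions of product form (see Dũng et al. 2018).

Regard $\Omega$ as a product of $s+1$ cyclic groups with the uniform probability measure. Index its characters $\chi_\zeta$ by integer frequencies of least absolute value. Set
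$$W(\zeta)=\prod_{j=1}^{s+1}\max\{1,|\zeta_j|\},\qquad\Lambda=\{\zeta:W(\zeta)\le|Y|\},\qquad\kappa=\sum_{\zeta\in\Lambda}\chi_\zeta .$$
Let $P$ be the orthogonal projection on the span of these characters, so that $Pg(a)=\mathbb E_{a'}[\kappa(a-a')g(a')]$. The kernel $\kappa$ is real, has mean one, and satisfies $|\kappa|\le\kappa(0)=|\Lambda|$.

For $Q\ge1$, at most $CQ\log^s(2Q)$ frequencies have $W\le Q$. Indeed, count the choices of the last coordinate and then sum $s$ harmonic series. Splitting the range of $W$ dyadically, we obtain
$$|\Lambda|\le CD\log^sD,\qquad\sum_{\zeta\notin\Lambda}W(\zeta)^{-2}\le\frac{C\log^sD}D.\tag{2}$$

**Lemma 7.** *For every option $i$,*
$$\|(I-P)g_{p,i}\|_2^2\le\begin{cases}C/D^2&\text{if }p\text{ is aligned},\\ C\log^sD/D&\text{for every }p.\end{cases}$$

*Proof.* The projection $P$ fixes all functions of $b$ alone and all functions of $m$ alone. For aligned $p$, Lemma 5 leaves at most a point indicator, whose squared norm is $1/|\Omega|$.

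The Fourier coefficient of an interval at frequency $\zeta_j$ has modulus at most $1/\max\{1,|\zeta_j|\}$. So the coefficients of a box are at most $1/W(\zeta)$ in modulus. Lemma 6, Parseval's identity and (2) give the second bound. ∎

Set $\delta=c_1\beta/(D\log^sD)$, where the constant $c_1$ is small enough that $\delta|\Lambda|\le\beta$. For $a\in\mathcal A$, define measures on $\Omega$ by
$$\mu_0(a')=\frac\beta{|\Omega|},\qquad\mu_a(a')=\frac{\beta-\delta\,\kappa(a-a')}{|\Omega|}+\delta\,\mathbf 1\{a'=a\}.$$
They are nonnegative and have total mass $\beta$. With $z$ uniform, each defines a population of test customers.

### 4.3. Making the revenue flat

We add the same *background* population $\nu$ to each of these populations. Let $\pi_a(i,p)$ and $R_a(p)$ be the resulting choice masses and revenue, for $a\in\mathcal A\cup\{0\}$. The background is constructed in Appendix B.

**Lemma 8.** *There are a population $\nu$, with total mass in $[1,C]$, and a number $M$ with the following properties.*

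*(i) $R_0(p)\le M$ for all $p$, with equality at every $p(x,l)$.*

*(ii) If $p$ is not aligned, the revenue from $\nu$ is at most $M-4\beta$.*

*(iii) At every $p$, any option chosen by a test customer is chosen by $\nu$-mass at least $1/2$.*

By construction, for $a\in\mathcal A$,
$$\pi_a(i,p)-\pi_0(i,p)=\delta\,\big((I-P)g_{p,i}\big)(a).\tag{3}$$

**Lemma 9.** *Let $n$ be large. In population $0$, every unaligned vector is suboptimal by at least $3\beta$. In population $a\in\mathcal A$, the vector $p(a)$ is optimal, and every vector that does not have label $a$ is suboptimal by at least $c\delta$.*

*Proof.* Test customers pay at most $\beta$ in total. By Lemma 8(ii), an unaligned vector earns at most $M-3\beta$ in every population.

If $p$ has label $a'$, then (3) and Lemma 5 give
$$R_a(p)=R_0(p)+3^{-s}\delta p_\star\Big(\mathbf 1\{a'=a\}-\frac{\kappa(a-a')}{|\Omega|}\Big),$$
where the bracket is read as zero if $a'=(x,0)$. For large $n$, we have $|\Lambda|/|\Omega|\le1/10$.

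By Lemma 8(i), $p(a)$ is best among vectors with label $a$, and it earns at least $M+0.45\cdot3^{-s}\delta$. Any other aligned vector earns at most $M+0.1\cdot3^{-s}\delta$. ∎

### 4.4. Proof of Theorem 2

Take $n=\lceil B^{1/(4s+2)}\rceil$ and $f=B/(2NT)$. All the populations have the same total mass $Z\in[1,C]$. In instance $a$, a customer is *active* with probability $f$, and is then drawn from population $a$ normalized by $Z$. Otherwise all her values are zero.

The number $A$ of active customers is binomial with mean $B/(2N)$. A policy that posts an optimal vector until the first stock-out serves at least the first $B/N$ of them. Its expected loss from stock-outs is at most
$$\mathbb E(A-2\,\mathbb EA)_+\le\frac{\operatorname{Var}A}{4\,\mathbb EA}\le1.$$
Consequently, for any policy posting $p_1,\dots,p_T$,
$$\text{Regret}_T(a)\ge\frac fZ\sum_{t=1}^T\mathbb E_a\Big[\max_pR_a(p)-R_a(p_t)\Big]-1.\tag{4}$$

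Let $U$ be $f$ times the expected number of periods with unaligned prices in instance $0$. Let $c_2$ be a small constant.

**Case 1: $U\ge c_2D/(\delta^2\log^sD)$.** By (4) and Lemma 9,
$$\text{Regret}_T(0)\ge c\beta U-1\ge cD^3/\beta-1\ge cn^{3s+1}.$$

**Case 2: $U<c_2D/(\delta^2\log^sD)$.** Let $\mathbb P_a$ be the law of the history in instance $a$. We use the convexity of the Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, Lemma 8(iii) and (3). Together they bound the divergence of one observation at $p$ by
$$Cf\delta^2\sum_i\big((I-P)g_{p,i}\big)(a)^2 .$$
Since $|\mathcal A|\ge c|\Omega|$, the chain rule and Lemma 7 give
$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le C\delta^2\Big(\frac B{D^2}+\frac{U\log^sD}D\Big)\le C(c_1^2+c_2)\le\frac18 .$$
The second inequality uses $B\le n^2D^4$ and $\delta\le c_1/(nD)$. The third holds for small enough $c_1$ and $c_2$.

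Let $V_a\in[0,1]$ be the fraction of periods whose prices have label $a$, so that $\sum_aV_a\le1$. Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal A|}\sum_a\mathbb E_aV_a\le\frac1{|\mathcal A|}+\frac14\le\frac12 .$$
Choose $a$ with $\mathbb E_aV_a\le1/2$. By (4) and Lemma 9,
$$\text{Regret}_T(a)\ge c\delta B-1\ge c\,n^{3s+1}/\log^sB .$$

In both cases the bound of Theorem 2 follows. ∎

## Appendix A. Proofs of structural lemmas for the upper bound

**Proof of Lemma 2.** Almost surely, the customer chooses $i$ at $k$ if and only if
$$w_i\ge k_i\qquad\text{and}\qquad w_j\le k_j-k_i\ \text{ for all }j\ne i.$$
For $I=[a,a')$, define $\Phi_I(m)=\mathbb P(w_i\in I,\ \xi^I\le m)$. This is zero if some $m_j<\ell_j$. Otherwise, writing coordinate $i$ first,
$$\Phi_I(m)=\pi\big(i,(a,m)\big)-\pi\big(i,(a',\,m+(a'-a)\mathbf 1)\big).$$
Both grid vectors are at least $\ell$. Inclusion–exclusion expresses $\mu(I,Q)$ as a signed sum of at most $2^{N-1}$ values of $\Phi_I$. This proves (i).

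For (ii), note that $w_i<K$. Partition $[k_i,K)$ into at most $H$ dyadic intervals $I=[a,a')$. Then
$$\pi(i,k)=\sum_I\Phi_I\big(k_{-i}+(a-k_i)\mathbf 1\big).$$
Each coordinate $m_j=k_j+a-k_i$ lies in $[\ell_j,2K)$, and $[0,m_j]$ is a disjoint union of at most $H$ dyadic intervals. Taking products gives at most $H^N$ cells in total. ∎

**Proof of Lemma 4.** Let $J=\{i:q'_i>0\}$. Maximize the expected revenue over distributions on grid vectors that offer only products in $J$, subject to capacities $q'$. This finite linear program is feasible, since all products can be withdrawn. By duality, its value is
$$\sum_{i\in J}\gamma_iq'_i+G,\qquad G=\max_k\sum_{i\in J}(p_i(k)-\gamma_i)\pi(i,k),$$
for some $\gamma\ge0$, where the maximum is over the same grid vectors.

Set $\gamma'_i=\min\{1,\gamma_i+N\eta\}$ for $i\in J$, and $\gamma'_i=1$ otherwise. We claim that for every price vector $p$,
$$\sum_i(p_i-\gamma'_i)\pi(i,p)\le G.\tag{5}$$

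Let $S=\{i:\gamma'_i<p_i\le1\}$. Then $S\subseteq J$, and $\gamma'_i=\gamma_i+N\eta$ on $S$. Rank the products of $S$ in increasing order of $p_i-\gamma_i$. Lower the price of the product of rank $r$ by the amount in $((r-1)\eta,r\eta]$ that puts it on the grid. The new price is positive because $p_i>N\eta$. Withdraw all other products.

A customer who chose $i\in S$ now strictly prefers $i$ to no purchase and to all products of lower rank. She therefore buys some $j$ of rank at least that of $i$. Her payment minus $\gamma_j$ is at least
$$p_j-\gamma_j-N\eta\ge p_i-\gamma'_i .$$
Every other customer contributed at most zero to the left side of (5), and now contributes a nonnegative margin. This proves (5).

Lemma 1 applied to $\gamma'$, together with $\gamma'\le\mathbf 1$, gives
$$\frac{\mathrm{OPT}}T\le\sum_i\gamma'_iq'_i+\|q-q'\|_1+G\le\sum_{i\in J}\gamma_iq'_i+G+N\eta\bar q+\|q-q'\|_1 .\qquad∎$$

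## Appendix B. Proofs of structural lemmas for the lower bound

**Proof of Lemma 6.** Fix $p$ and $z$, and ignore withdrawn products. An option is chosen exactly when it beats every other option, with ties resolved by priority.

Each gate utility is either constant or an affine function of one coordinate $b_j$ with slope $\pm h$. The utility of $\star$ increases with $m$ and stays in an interval of length less than $h$. In particular, the set of $(b,m)$ on which an option of constant utility is chosen is a box. This covers no purchase and gate products of value zero.

Consider next $\star$. The set of $b_j$ on which it beats a given gate product is an interval, and this interval changes at most once as $m$ increases. Its comparison with no purchase also changes at most once. Thus $[D]$ splits into at most $2s+2$ intervals, and on each of them the event that $\star$ is chosen is a box.

Finally, consider a gate product $(j,e)$ of nonzero value. Its comparison with $\star$ depends on $m$ for at most one value of $b_j$. At that value its utility is constant, so the event is a box. Away from that value, the event depends only on $b$. Summing over $z$ completes the proof. ∎

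The background must cancel the variation in the revenue from test customers. The staggered side lengths of $Y$ allow this to be done one pair at a time.

**Lemma 10.** *The expected payment for gate products at $p(x,l)$ by a uniformly random test customer equals*
$$\tfrac12(1-3^{-s})+\sum_{j=1}^s\varphi_j(x_j),$$
*where $|\varphi_j|\le hn$ and $|\varphi_j(k+1)-\varphi_j(k)|\le2h$.*

*Proof.* Let $\Pi_{j,e}$ be the probability that $(j,e)$ is bought. These probabilities sum to $1-3^{-s}$. So the payment has the stated form with $\varphi_j=hx_j(\Pi_{j,+}-\Pi_{j,-})$. It suffices to show that $\Pi_{j,+}-\Pi_{j,-}$ depends only on $x_j$ and has increments at most $1/n$.

Write $n_j=4jn$. A positive utility of $(j,e)$ has the form $h(r+j/(s+1))$ for an integer $r\ge0$. This utility occurs with probability
$$A_{j,e}(r)=\frac{\mathbf 1\{r\le n_j-ex_j\}+\mathbf 1\{r+1\le n_j-ex_j\}}{3(2n_j+1)} .$$
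The two products of a pair never both have positive utility, and different pairs are independent. Hence $\Pi_{j,e}=\sum_rA_{j,e}(r)\Gamma_j(r)$, where $\Gamma_j(r)$ is the probability that no other pair has a larger utility.

We have $A_{j,+}(r)=A_{j,-}(r)$ unless $|r-n_j|\le n$. For $r$ in this range, a pair $j'<j$ never has a larger utility. A pair $j'>j$ has one with probability
$$\sum_e\sum_{r'\ge r}A_{j',e}(r')=\sum_e\frac{2(n_{j'}-ex_{j'}-r)+1}{3(2n_{j'}+1)},$$
which does not depend on $x$. Thus $\Gamma_j(r)$ does not depend on $x$ in this range, and $\Pi_{j,+}-\Pi_{j,-}$ depends only on $x_j$. Changing $x_j$ by one changes at most four indicators, each of weight at most $1/(24n)$. ∎

**Proof of Lemma 8.** The background consists of four kinds of customers.

*(a) Customers who value only $(j,e)$.* Their values lie in $\{\lambda(-n),\dots,\lambda(n),1\}$, with mass $1/2$ at value $1$. The mass with value at least $\lambda(k)$ is $u_{j,e}(k)/\lambda(k)$, where
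$$u_{j,e}(k)=1+\frac{hk}{10}+\mathbf 1\{e=+1\}\big(2h^2k^2-\beta\varphi_j(k)\big).$$
By Lemma 10, $|u_{j,e}-1|\le0.01$, and its increments are at most $h/2$. So these tail masses decrease in $k$ and exceed $1$, and the measure is well defined.

*(b) Customers who value only pair $j$.* For each $k\in\{-n,\dots,n-1\}$, there is mass $h$ with $v_{j,+}=\lambda(k)$ and $v_{j,-}=\lambda(-k-1)$.

*(c) Customers who value only $\star$.* Let
$$\psi(l)=3^{-s}\Big(\frac{D-l}D+\frac{\mathbf 1\{l\ge1\}}{|\Omega|}\Big),$$
which is the mean of $g_{p,\star}$ when $p$ has label $(x,l)$. The values lie in $\{t_0,\dots,t_D,1\}$, with mass $1/2$ at value $1$. The mass with value at least $t_l$ is $1/t_l-\beta\psi(l)$. This exceeds $1$. It decreases in $l$, because $1/t_l-1/t_{l+1}\ge\rho/D$ and $\beta\le\rho$.

*(d) A mass $1$ of customers whose values are all zero.*

**Part (iii).** If a test customer buys $i$, then $p_i<1$, and the mass $1/2$ with value $1$ for $i$ also buys it. If a test customer buys nothing, then the gate products and $\star$ all have positive prices, and the customers in (d) buy nothing.

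**The revenue of one pair.** Fix $j$. Let $\Psi_j(p_+,p_-)$ be the revenue from its customers of kinds (a) and (b) when only this pair is offered. Offering other products cannot increase their payments, and leaves them unchanged if all prices are positive.

For an integer $x\in[-n,n]$, at prices $(\lambda(x),\lambda(-x))$, kind (b) pays
$$h\big[(n-x)\lambda(x)+(n+x)\lambda(-x)\big]=hn-2h^2x^2 .$$
Adding kind (a), we obtain
$$\Psi_j(\lambda(x),\lambda(-x))=2+hn-\beta\varphi_j(x).\tag{6}$$

We claim that for all $(p_+,p_-)$ there is an integer $x_j\in[-n,n]$ such that
$$\Psi_j(p_+,p_-)\le2+hn-\beta\varphi_j(x_j)-\frac{\min\{1,d_j\}}{20},\qquad d_j=|p_+-\lambda(x_j)|+|p_--\lambda(-x_j)|.\tag{7}$$
If either price exceeds $\lambda(n)$, then $\Psi_j\le0.5+1.01+2hn$, and any $x_j$ works.

Otherwise, let $k_\pm$ be the smallest integer $k\ge-n$ with $\lambda(k)\ge p_\pm$. Set
$$x_j=k_+,\qquad\Delta=k_++k_-,\qquad\Sigma=(\lambda(k_+)-p_+)+(\lambda(k_-)-p_-).$$
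We compare with the prices in (6) at $x=x_j$. The revenue from kind (a) changes by at most $h\Delta/10-\Sigma$. For kind (b) there are two cases.

- If $\Delta\ge0$, then $\Delta$ atoms stop buying, each of which paid at least $1/4$. Each other atom pays at most $h\Delta$ more. The change is at most $h\Delta(2hn-\frac14)$.
- If $\Delta<0$, then $|\Delta|$ atoms can afford both products, and each pays at most $2hn$ more. No other atom pays more. The change is at most $h|\Delta|\cdot2hn$.

Since $2hn\le1/20$, the total change is at most $-h|\Delta|/20-\Sigma$ in both cases. As $d_j\le h|\Delta|+\Sigma$, this proves (7).

**Parts (i) and (ii).** Set
$$M=s(2+hn)+1+\tfrac\beta2(1-3^{-s}).$$
Equation (6), Lemma 10 and the definition of kind (c) give $R_0(p(x,l))=M$.

Now take any $p$, and let $x=(x_1,\dots,x_s)$ be given by (7). Suppose first that $p$ is aligned with this $x$, with label $(x,l)$. Then $d_j\le2\rho$ for all $j$. By Lemmas 5 and 10, the test customers pay at most
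$$\beta\Big(\tfrac12(1-3^{-s})+\sum_j\varphi_j(x_j)+\sum_jd_j+p_\star\psi(l)\Big).$$
Kind (c) pays $p_\star/t_l-\beta p_\star\psi(l)\le1-\beta p_\star\psi(l)$. Adding (7) and using $\beta\le1/20$ gives $R_0(p)\le M$.

Suppose next that $p$ is not aligned with this $x$. This includes every unaligned $p$. Then either some $d_j>\rho$, or $|p_\star-\frac12|>\rho$. Kind (c) always pays at most $1$, and it pays at most $1-2\rho$ in the latter case. By (7), the background revenue is therefore at most
$$s(2+hn)+\beta shn+1-\frac\rho{20}\le M-4\beta .$$
This proves (ii). The test customers add at most $\beta$, which completes the proof of (i). ∎
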